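# Sharp local complexity of descent methods along the Wang–Huang Newton direction

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang and Huang proposed minimizing convex functions with singular Hessian matrices along the direction $-(G+\mu I)^{-2}g$. We determine how fast this direction can be made by tuning $\mu$ and the step size. Suppose that the Hessian is Lipschitz continuous and has rank $r\ge3$ at a solution, that a local error bound holds with condition number $\kappa\ge16$, and that the starting point is near the solution. We consider deterministic descent rules that use no advance information about lower level sets, which include backtracking and exact searches. Up to absolute constants, the best worst-case number of steps needed to improve the initial gradient bound by a factor $\varepsilon\le1/2$ is
$$\min\Big\{\ln\kappa\,\ln\frac1\varepsilon,\ \ r\ln\Big(2+\frac{\ln(1/\varepsilon)}{\ln\kappa+r/\ln\kappa}\Big)\Big\}.$$
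One explicit algorithm attains this bound for all $\varepsilon$. For normalized convex quadratics of unrestricted dimension and conditioning, the best worst-case gradient norm after $k$ steps has exact order $e^{-\pi\sqrt{2k}}$, with no restriction on the rule.

**Keywords:** convex optimization; regularized Newton method; singular Hessian matrices; lower complexity bound; rational approximation

**Mathematics Subject Classification:** 49M15, 90C25, 90C60

## 1. Introduction

This paper concerns the unconstrained problem
$$\min_{x\in\mathbb R^n}f(x),\tag{1.1}$$
where $f$ is convex and of class $C^2$. Its gradient and Hessian are written $g(x)$ and $G(x)$, and their values at an iterate $x_k$ are $g_k$ and $G_k$. The solution set is $X$, the minimum value is $f^*$, and $\|\cdot\|$ is the Euclidean or spectral norm. The letters $c,C$ denote positive absolute constants.

When $G_k$ is singular, the usual substitute for the Newton direction is
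$$d_k=-(G_k+\mu_kI)^{-1}g_k.\tag{1.2}$$
Polyak [1] studied the choice $\mu_k=\|g_k\|$. Li et al. [2] proved quadratic convergence under a local error bound, and Fan and Yuan [3] added a correction that applies the resolvent a second time.

Wang and Huang [4] search along the twice regularized direction alone:
$$\bar d_k=-\nu\mu_k^2(G_k+\mu_kI)^{-2}g_k,\qquad \mu_k=\sigma_k\|g_k\|^\delta.\tag{1.3}$$
With a nonmonotone Armijo search, bounded iterates and bounded Hessians, they prove $\liminf\|g_k\|=0$. They also suggest that (1.3) keeps the speed of Newton's method, but give no rate. On a fixed convex quadratic we have $\|\bar d_k\|=O(\mu_k^2\|g_k\|)$, so the steps become too short if $\mu_k\to0$. It is therefore natural to free both parameters and ask for the best method of the form
$$x_{k+1}=x_k-a_k(G_k+\mu_kI)^{-2}g_k,\qquad a_k\ge0,\quad\mu_k>0.\tag{1.4}$$

The limits of tuning alone have recently been studied for gradient descent [5]. We know of no such result for (1.4). The general lower bound for second-order methods [6] gives only $\Omega(\ln\ln(1/\varepsilon))$ steps near a solution, so it cannot separate (1.4) from (1.2).

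In this paper we find the optimal local complexity of (1.4). For $r\ge3$, $\kappa\ge16$ and $0<\varepsilon\le1/2$, put
$$t=\ln\frac1\varepsilon,\qquad T=\ln\kappa+\frac r{\ln\kappa},\qquad \Phi=\min\Big\{t\ln\kappa,\ r\ln\Big(2+\frac tT\Big)\Big\}.\tag{1.5}$$
The problems have a Lipschitz Hessian, a local error bound, rank $r$, condition number $\kappa$ and a starting point near a solution (Assumption 3.1). We prove the following.

- An explicit descent method of the form (1.4) improves the initial gradient bound by the factor $\varepsilon$ within $C\Phi$ steps.
- Every deterministic descent rule without advance information about lower level sets (Assumption 4.1) needs $c\Phi$ steps in the worst case. This covers exact minimization over both parameters.
- The method of [4], with any formula for $\mu_k$ based on past iterates, has worst-case R-order at most $2^{1/(\lceil r/2\rceil-1)}$. Quadratic convergence therefore cannot be guaranteed when $r\ge5$.

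If $n>r$, the hard functions have singular Hessians everywhere. For quadratics we also obtain sharp exponents, with lower bounds that hold even for parameters chosen in hindsight.

Several ingredients are classical. A special case of (1.4) acts like a step of the alternating direction implicit (ADI) method [7], whose best parameters come from Zolotarev's problem [8, 9]. The logarithmic integral in Lemma 4.1 is Newman's device [10]. Turning finite termination into multistep quadratic convergence is familiar from conjugate gradients [11]. Our hard function is built by a resisting oracle in the sense of Nemirovski and Yudin [12], from cut-off affine perturbations of a quadratic; see [13] for a recent use of such perturbations. The main new step is to move the minimizer so that it escapes the whole surface of possible next iterates. This lets us apply Newman's estimate again at every scale.

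Section 2 presents the algorithm and Section 3 bounds its complexity. Section 4 contains the lower bounds, and Section 5 concludes.

## 2. The algorithm

On a convex quadratic with Hessian $G$, the step (1.4) replaces $g$ by $\varphi(G)g$, where
$$\varphi(\lambda)=1-\frac{a\lambda}{(\lambda+\mu)^2}.\tag{2.1}$$
For $0<u\le v$, the choice
$$\mu=\sqrt{uv},\qquad a=(\sqrt u+\sqrt v)^2\tag{2.2}$$
gives
$$\varphi(\lambda)=\frac{(\lambda-u)(\lambda-v)}{(\lambda+\sqrt{uv})^2}.\tag{2.3}$$
Thus one step can remove two eigenvalues, and $0\le\varphi(\lambda)\le1$ for all $\lambda\ge0$ outside $(u,v)$. For $u=v$, (2.3) is the ADI factor.

The algorithm first sweeps through the spectral interval several times and then removes eigenvalues in pairs. Its inputs $r$ and $\kappa$ are those of Assumption 3.1 below.

**Algorithm 2.1**

**step 0:** Given $x_0$, $r$ and $\kappa$, set $J=\lfloor r/\ln\kappa\rfloor$ and $j=k=0$.

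**step 1:** Stop if $g_k=0$. Otherwise form a list of $m$ pairs as follows.

- *Sweep*, if $j<J$: list $(2^i,2^i)$ for $-1\le i\le\lceil\log_2\kappa\rceil$.
- *Eigenvalue cycle*, if $j\ge J$: let $\lambda_1\le\dots\le\lambda_r$ be the $r$ largest eigenvalues of $G_k$. List $(\lambda_1,\lambda_2),(\lambda_3,\lambda_4),\dots$, ending with $(\lambda_r,\lambda_r)$ if $r$ is odd.

**step 2:** For each pair $(u,v)$ in turn, take the step (1.4) with the parameters (2.2) and increase $k$ by one.

**step 3:** Increase $j$ by one and return to step 1.

We call one pass through steps 1–3 a *cycle*.

## 3. Convergence analysis

We work in the local error bound setting of [2].

**Assumption 3.1.** Let $3\le r\le n$, $\kappa\ge16$ and $\gamma_0=10^{-5}/\kappa$.

(a) $\|G(x)\|\le\kappa$ and $\|G(x)-G(y)\|\le\|x-y\|$ for all $x,y$.

(b) There is $x^*\in X$ with $\operatorname{rank}G(x^*)=r$ such that $\operatorname{dist}(x,X)\le\|g(x)\|$ whenever $\|x-x^*\|\le1$.

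(c) $\|x_0-x^*\|\le\gamma_0$ and $\|g_0\|\le\gamma_0$.

The unit constants in (a) and (b) can be arranged by rescaling $x$ and $f$.

**Lemma 3.1.** *Suppose Assumption 3.1 holds, $\|x-x^*\|\le1/2$ and $\gamma=\|g(x)\|\le1/4$. Then $G(x)$ has $r$ eigenvalues in $[1/2,\kappa]$ and all others in $[0,\gamma]$. The component of $g(x)$ belonging to the latter eigenvalues has norm at most $\frac32\gamma^2$.*

*Proof.* Let $y\in X$ with $\|y-x^*\|<1$. Since $g$ vanishes on the convex set $X$, we have $X-y\subset\ker G(y)$. If $e$ is a unit eigenvector of $G(y)$ with eigenvalue $\lambda>0$, then for small $h>0$,
$$h=\operatorname{dist}(y+he,X)\le\|g(y+he)\|=\lambda h+o(h).$$
So every nonzero eigenvalue of $G(y)$ is at least 1.

Let $\bar x$ be the projection of $x$ onto $X$. Then $\|\bar x-x^*\|\le1/2$ and $\|x-\bar x\|\le\gamma$. Weyl's inequality shows first that $G(\bar x)$ has rank $r$, and then gives the claim on the eigenvalues of $G(x)$. The last claim follows from
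$$\|g(x)-G(x)(x-\bar x)\|\le\gamma^2/2.\tag{3.1}$$
□

**Lemma 3.2.** *Suppose Assumption 3.1 holds. Let a cycle of $m$ steps start at $x$, where $\|x-x^*\|\le1/2$ and $\gamma=\|g(x)\|$ satisfies $400m^2\gamma\le1/4$. During the cycle, gradients have norm at most $2\gamma$, steps have length at most $16\gamma$, and $f$ does not increase. The final gradient has norm at most*
$$\theta\gamma+400m^2\gamma^2,\tag{3.2}$$
*where $\theta=1/30$ for a sweep and $\theta=0$ for an eigenvalue cycle.*

*Proof.* Number the iterates of the cycle $0,\dots,m$. Write $G=G(x)$, and let $\varphi_i$ be the function (2.3) of step $i$. No eigenvalue of $G$ lies strictly between the members of a pair, so $0\preceq\varphi_i(G)\preceq I$.

By Lemma 3.1, all pairs satisfy $u,v\ge1/2$, so $a/\mu^2=(u^{-1/2}+v^{-1/2})^2\le8$. Step $i$ is therefore $p_i=-B_ig_i$ with $0\preceq B_i\preceq8I$. For positive semidefinite $Z$,
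$$\varphi_i(Z)=I-a(Z+\mu I)^{-1}+a\mu(Z+\mu I)^{-2}.$$
By the resolvent identity, this is Lipschitz in $Z$ with constant $3a/\mu^2\le24$.

Suppose $\|g_l\|\le2\gamma$ for $l\le i$. Then $\|p_l\|\le16\gamma$ for $l\le i$, and $\|\varphi_i(G_i)-\varphi_i(G)\|\le384i\gamma$. Taylor's formula gives $\|g_{i+1}-\varphi_i(G_i)g_i\|\le\|p_i\|^2/2$. Hence
$$\|g_{i+1}-\varphi_i(G)g_i\|\le(768i+128)\gamma^2.$$
Adding these errors, we get
$$\|g_{i+1}-\varphi_i(G)\cdots\varphi_0(G)g(x)\|\le384m^2\gamma^2\le\gamma.\tag{3.3}$$
Thus $\|g_{i+1}\|\le2\gamma$, and the bounds hold throughout the cycle by induction.

In an eigenvalue cycle, the full product vanishes at the $r$ large eigenvalues. In a sweep, each of them is within a factor $\sqrt2$ of a listed number, so the product there is at most $((\sqrt2-1)/(\sqrt2+1))^2<1/30$. Now (3.3) and Lemma 3.1 give (3.2).

Finally, $G_iB_i=I-\varphi_i(G_i)\preceq\frac54I$. With $\Delta_i=g_i^{\mathrm T}B_ig_i\ge0$, we have $p_i^{\mathrm T}G_ip_i\le\frac54\Delta_i$ and $\|p_i\|^2\le8\Delta_i$. Therefore
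$$f(x_{i+1})-f(x_i)\le-\Delta_i+\tfrac58\Delta_i+\tfrac16(16\gamma)(8\Delta_i)\le-\tfrac14\Delta_i.$$
□

**Theorem 3.1.** *Under Assumption 3.1, Algorithm 2.1 never increases $f$, and $\|g_k\|\to0$ with R-order at least $2^{1/\lceil r/2\rceil}$. For every $0<\varepsilon\le1/2$, it reaches $\|g_k\|\le\varepsilon\gamma_0$ within $C\Phi$ steps.*

*Proof.* Let $w=400m^2\gamma$ at the start of a cycle. For a sweep, $m^2\le(\log_2\kappa+3)^2\le4\kappa$, so initially $w\le1/4$. By (3.2), each sweep multiplies the gradient norm by at most $1/30+1/4<1/e$. After $J$ sweeps,
$$\gamma\le\gamma_0e^{-J}\le10^{-5}e^{1-T}.$$
For an eigenvalue cycle, $m\le r\le T^2/4$. Since $T^4e^{-T/2}<76$, the first such cycle starts with $w\le\frac14e^{-T/2}$. By (3.2), each eigenvalue cycle replaces $w$ by at most $w^2$.

A cycle moves the iterate by at most $16m\gamma\le w/25$, and these bounds sum to less than $1/25$. So Lemma 3.2 applies to every cycle, by induction. This proves the first two claims.

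After $i$ eigenvalue cycles, the gradient norm is at most $\exp(-2^{i-1}T)$. Since $\ln(1/(\varepsilon\gamma_0))\le t+5T$, it suffices to perform $C\ln(2+t/T)$ of them. The sweeps take at most $Cr$ steps, so the total is at most $Cr\ln(2+t/T)$.

It remains to prove the bound $Ct\ln\kappa$. If $\lceil t\rceil\le J$, then $\lceil t\rceil$ sweeps suffice. Otherwise $r\le Ct\ln\kappa$, and
$$r\ln(2+t/T)\le r+rt/T\le Ct\ln\kappa.$$
□

For comparison, take the step (1.2) with $\mu_k=\|g_k\|$. From (3.1) we get $\|d_k\|\le\frac32\|g_k\|$, and hence $\|g_{k+1}\|\le3\|g_k\|^2$ for every $r$ and $\kappa$.

## 4. Lower bounds

Fix $n$, $r$ and $\kappa$. A *rule* assigns one sequence of the form (1.4) to each pair $(f,x_0)$ satisfying Assumption 3.1.

**Assumption 4.1.** The rule has the following two properties.

(a) Let $x_0,\dots,x_k$ be its iterates for $f$. Suppose $(\tilde f,x_0)$ also satisfies Assumption 3.1, that $\tilde f\ge f$, and that $\tilde f=f$ on $\{x:f(x)\ge\min_{l\le k}f(x_l)\}$. Then its iterates for $\tilde f$ also begin with $x_0,\dots,x_k$.

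(b) There is a constant $\Gamma\ge1$ such that $f(x_l)-f^*\le\Gamma^2(f(x_k)-f^*)$ whenever $k\le l\le k+r$.

Part (a) says that raising $f$ in the region not yet reached does not change the past. Such a change preserves the values and derivatives at the iterates. A trial point rejected for having too large a value remains rejected, and the minimizers in an exact search are unchanged. Thus (a) allows arbitrary formulas in the data at past iterates, monotone or nonmonotone Armijo backtracking, and exact searches over $a$ or $(a,\mu)$ with a fixed way of breaking ties.

*Descent rules* are those with $\Gamma=1$. The method of [4] satisfies $\|x_{k+1}-x_k\|\le\nu\|g_k\|$ for any $\mu_k$. Since $\|g\|^2\le2\kappa(f-f^*)$, it satisfies (b) with $\Gamma=(1+\nu\kappa)^r$.

We begin with quadratics, where Assumption 4.1 is not needed.

**Lemma 4.1.** *Let $\lambda_i=\lambda_1e^{(i-1)h}$ for $1\le i\le r$, where $\lambda_1,h>0$. Let $P$ be a product of $l$ functions of the form (2.1). There are $u_1,\dots,u_{2l}>0$ such that*
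$$|P(\lambda)|\ge\prod_{j=1}^{2l}\frac{|\lambda-u_j|}{\lambda+u_j}\qquad(\lambda>0).\tag{4.1}$$
*Moreover, there is a set $D$ of at most $4l$ indices such that every index set $S$ disjoint from $D$ satisfies*
$$\sum_{i\in S}\ln|P(\lambda_i)|\ge-\frac{\pi^2l}h.\tag{4.2}$$

*Proof.* If $a\le4\mu$, then $\varphi(\lambda)\ge((\lambda-\mu)/(\lambda+\mu))^2$. If $a>4\mu$, the numerator of $\varphi$ has positive roots $u,v$ with $uv=\mu^2$, and $(\lambda+\mu)^2\le(\lambda+u)(\lambda+v)$. This proves (4.1).

The $j$th factor in (4.1) is $\exp(-H(\ln\lambda-\ln u_j))$, where $H(s)=-\ln\tanh(|s|/2)$. The function $H$ is positive and decreasing in $|s|$, and
$$\int_{\mathbb R}H(s)\,ds=4\sum_{q\ge1\text{ odd}}q^{-2}=\frac{\pi^2}2.$$
For each $j$, put into $D$ the at most two indices with $|\ln\lambda_i-\ln u_j|<h$. By comparison with the integral, the sum of $H(\ln\lambda_i-\ln u_j)$ over the other indices is at most $\pi^2/(2h)$. Summing over $j$ gives (4.2). □

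For the matching upper bounds we quote two results. Zolotarev's parameters $\mu_1,\dots,\mu_k>0$ satisfy (see [8] and [9, Section 3])
$$\max_{1\le\lambda\le\kappa}\prod_{j=1}^k\Big(\frac{\lambda-\mu_j}{\lambda+\mu_j}\Big)^2\le4\exp\Big(-\frac{\pi^2k}{\ln4\kappa}\Big).\tag{4.3}$$
By a theorem of Ganelius (see [14, Theorem 2.6]), there are $\mu_1,\dots,\mu_k>0$ with
$$\max_{0\le\lambda\le1}\sqrt\lambda\prod_{j=1}^k\frac{|\lambda-\mu_j|}{\lambda+\mu_j}\le Ce^{-\pi\sqrt{k/2}}.\tag{4.4}$$

**Theorem 4.1.** *Consider (1.4) on convex quadratics that have a minimizer.*

*(a) For $r\ge2$ and $\kappa>1$, there are a quadratic of rank $r$, with nonzero eigenvalues in $[1,\kappa]$, and a nonoptimal starting point such that all choices of parameters give*
$$\|g_k\|\ge\sqrt\theta\exp\Big(-\frac{\pi^2k}{\theta\ln\kappa}\Big)\|g_0\|\quad\text{whenever }\theta=1-\frac{4k}r>0.$$
*For each $k$, fixed parameters give $\|g_k\|\le4e^{-\pi^2k/\ln4\kappa}\|g_0\|$ on all quadratics with nonzero eigenvalues in $[1,\kappa]$.*

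*(b) For $k\ge1$ and $r\ge8k^{3/2}$, there is a quadratic of rank $r$, with $\|G\|\le1$ and $\operatorname{dist}(x_0,X)\le1$, such that all choices of parameters give $\|g_k\|\ge ce^{-\pi\sqrt{2k}}$. For each $k$, fixed parameters give $\|g_k\|\le Ce^{-\pi\sqrt{2k}}$ on all quadratics with these two normalizations.*

*Proof.* The upper bounds follow from (4.3) and the square of (4.4), with $a_j=4\mu_j$. For the lower bounds, use the Hessian $\operatorname{diag}(\lambda_1,\dots,\lambda_r,0,\dots,0)$ and a set $S$ of exactly $\theta r=r-4k$ indices from Lemma 4.1.

For (a), take $\lambda_1=1$ and $\lambda_r=\kappa$, and let the first $r$ entries of $g_0$ be equal. The arithmetic–geometric mean inequality and (4.2) give
$$\frac{\|g_k\|^2}{\|g_0\|^2}\ge\frac1r\sum_{i\in S}P(\lambda_i)^2\ge\theta\exp\Big(-\frac{2\pi^2k}{\theta rh}\Big),$$
and $rh\ge\ln\kappa$.

For (b), put $L=\pi\sqrt{2k}$, $\lambda_1=e^{-L}$ and $\lambda_r=1$. Take $0\in X$ and let the first $r$ entries of $x_0$ equal $r^{-1/2}$. Then
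$$\sum_{i\in S}\ln|\lambda_iP(\lambda_i)|\ge-\frac{rL}2-\frac{\pi^2kr}L=-rL.$$
The same inequality of means gives $\|g_k\|\ge\sqrt\theta\,e^{-L/\theta}$. The claim follows from $1/\theta\le1+k^{-1/2}$. □

A quadratic of rank $r$ can be solved in $\lceil r/2\rceil$ steps, so longer lower bounds require nonquadratic functions. From now on $r\ge3$, $\kappa\ge16$, and
$$A=\operatorname{diag}(\lambda_1,\dots,\lambda_r),\qquad\lambda_i=2e^{(i-1)h},\qquad h=\frac{\ln(\kappa/4)}{r-1}\ge\frac{\ln\kappa}{2r}.$$
Thus $2I\preceq A\preceq\frac\kappa2I$. We write $\|x\|_A=\|A^{1/2}x\|$.

The next lemma finds one displacement of the minimizer that works against every possible next step.

**Lemma 4.2.** *Let $x,z,g\in\mathbb R^r$, let $G$ be positive semidefinite, and let $s>0$. There is $\zeta$ with $\|\zeta\|\le s$ such that*
$$\|P(A)(A^{1/2}(y-z)-\zeta)\|\ge\omega s\tag{4.5}$$
*for every $y=x-a(G+\mu I)^{-2}g$ with $a\ge0$, $\mu>0$, and every product $P$ of at most $M-1$ functions (2.1). Here $M$ and $\omega\in(0,1]$ may be chosen in either of two ways:*

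*(a) $M=\lfloor r/24\rfloor+1$ and $\omega=ce^{-5r/\ln\kappa}$;*

*(b) $M=\lceil r/2\rceil-1$, with $\omega$ depending only on $r$ and $\kappa$.*

*Proof.* Let $K$ be a positive integer and $\sigma=s/(K\sqrt r)$. Choose the coordinates $\zeta_i$ independently and uniformly among the midpoints of the intervals $[(j-1)\sigma,j\sigma)$, $1\le j\le K$. Then $\|\zeta\|\le s$. Put $Y=A^{1/2}(y-z)$. Call an index $i$ *matched* if $Y_i$ lies in the interval of $\zeta_i$. Unmatched indices satisfy $|Y_i-\zeta_i|\ge\sigma/2$.

The positions of the $Y_i$ relative to the intervals are determined by the signs of
$$\det(G+\mu I)^2\,(Y_i-j\sigma),\qquad1\le i\le r,\quad0\le j\le K.$$
These are polynomials in $(a,\mu)$ of degree at most $2r$. A family of $q\ge2$ real polynomials of degree at most $d$ in two variables has at most $(25dq)^2$ sign patterns, zeros included [15, Theorem 6.2.1]. So there are at most $10^4K^2r^4$ patterns. By the union bound, the probability that some $(a,\mu)$ has $p$ or more matched indices is at most
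$$10^4r^42^rK^{2-p}.\tag{4.6}$$

For (a), take $p=\max\{3,\lceil r/2\rceil\}$. Then $p-2\ge r/6$, so a sufficiently large absolute constant $K$ makes (4.6) less than 1 for all $r\ge3$. Hence there is a $\zeta$ for which every $(a,\mu)$ leaves at least $r-p+1\ge r/3$ indices unmatched.

A product of $l\le r/24$ functions excludes at most $r/6$ indices in Lemma 4.1. At least $r/6$ unmatched indices remain. On them, the mean of $\ln|P(\lambda_i)|$ is at least $-\pi^2/(4h)\ge-5r/\ln\kappa$. By the inequality of means, the left side of (4.5) is at least
$$\frac\sigma2\sqrt{\frac r6}\,e^{-5r/\ln\kappa}\ge\frac s{5K}e^{-5r/\ln\kappa}.$$

For (b), take $p=3$ and $K>10^4r^42^r$. Then for some $\zeta$, at most two indices are ever matched. Each $u_j$ in (4.1) satisfies $|\ln\lambda_i-\ln u_j|<h/2$ for at most one $i$. Since $2+2(M-1)<r$, some unmatched index is at logarithmic distance at least $h/2$ from all the $u_j$. At this index, $|P(\lambda_i)|\ge\tanh(h/4)^r$, which proves (4.5). □

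Let $\mathcal Q$ be the set of $C^2$ functions $F$ on $\mathbb R^r$ whose Hessians are 1-Lipschitz and satisfy $\frac12A\preceq\nabla^2F\preceq2A$. We say that $F$ has *core* $(z,\rho)$ if
$$F(x)=F(z)+\tfrac12\|x-z\|_A^2\qquad\text{for }\|x-z\|_A\le\rho.$$
By convexity, this ellipsoid is then exactly the set $\{F\le\min F+\rho^2/2\}$. Put $\vartheta=1/(4\ln\kappa)$, so that $1/\kappa\le\vartheta\le1/4$.

**Lemma 4.3.** *There is an absolute constant $c_1\in(0,1)$ with the following property. Let $F\in\mathcal Q$ be smooth with core $(z,\rho)$, where $\rho\le1$, and let $\|\zeta\|\le s=c_1\kappa^{-5}\rho^2$. Then there is a smooth $\tilde F\in\mathcal Q$ with core $(z+A^{-1/2}\zeta,(1-2\vartheta)\rho)$ such that $0\le\tilde F-F\le2s\rho$, and $\tilde F=F$ wherever $\|x-z\|_A\ge\rho$.*

*Proof.* Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. With $w=A^{1/2}(x-z)$, set
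$$\tilde F(x)=F(x)+\psi(w),\qquad\psi(w)=\chi\Big(\frac{\rho-\|w\|}{\vartheta\rho}\Big)(s\rho-\zeta^{\mathrm T}w).$$
Then $0\le\psi\le2s\rho$. The second and third derivatives of $\psi$ vanish outside the shell $(1-\vartheta)\rho\le\|w\|\le\rho$. On this shell, $F$ is quadratic with Hessian $A$, and
$$\|D^i\psi\|\le Cs\rho(\vartheta\rho)^{-i},\qquad i=2,3.$$
For small $c_1$, this gives $\|D^2\psi\|\le1/2$ and $\kappa^{3/2}\|D^3\psi\|\le1$. Hence $\tilde F\in\mathcal Q$.

For $\|w\|\le(1-\vartheta)\rho$, the function $\tilde F$ equals $\frac12\|w-\zeta\|^2$ plus a constant. Since $s\le\vartheta\rho$, it has the stated core. □

**Theorem 4.2.** *Let a rule satisfy Assumption 4.1. There is a pair $(f,x_0)$ satisfying Assumption 3.1, with $\operatorname{rank}G(x)=r$ for all $x$, on which*
$$\|g_k\|\ge\exp\big(-C(T+r\ln\Gamma)\,2^{24k/r}\big)\qquad\text{for all }k\ge0.\tag{4.7}$$
*There is also such a pair on which*
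$$\|g_k\|\ge\exp\big(-C'\,2^{k/(\lceil r/2\rceil-1)}\big)\qquad\text{for all }k\ge0,\tag{4.8}$$
*where $C'$ depends only on $r$, $\kappa$ and $\Gamma$.*

*Proof.* We use functions of the first $r$ coordinates only. The steps (1.4) leave the other coordinates fixed, so we may work in $\mathbb R^r$. Take $M$ and $\omega$ from either part of Lemma 4.2.

We construct smooth functions $F_j\in\mathcal Q$ with cores $(z_j,\rho_j)$, together with times $k_j$. We maintain the property that the iterates $x_0,\dots,x_{k_j}$ of the rule for $F_j$ lie outside
$$U_j=\{x:\|x-z_j\|_A<\rho_j\}.$$
Start with $F_0(x)=\frac12\|x\|_A^2$, $z_0=0$, $k_0=0$ and $\|x_0\|_A=\rho_0=\gamma_0/\kappa$. Every function constructed below has Hessian between $I$ and $\kappa I$, and has gradient $Ax_0$ at $x_0$. Hence it satisfies Assumption 3.1.

Given $F_j$, put $k=k_j$ and $s_j=c_1\kappa^{-5}\rho_j^2$. Apply Lemma 4.2 to $x_k$, $z_j$, $s_j$ and the gradient and Hessian of $F_j$ at $x_k$. With the resulting $\zeta$, Lemma 4.3 gives $F_{j+1}$ with core $(z_{j+1},R)$, where $R=(1-2\vartheta)\rho_j$.

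We have raised $F_j$ only on $U_j$, a strict sublevel set that contains none of the iterates so far. By Assumption 4.1(a), the rule produces the same $x_0,\dots,x_k$ for $F_{j+1}$. The gradient and Hessian at $x_k$ are also unchanged. Continue the run on $F_{j+1}$.

**Case (i)** If $\|x_{k+1}-z_{j+1}\|_A>R/\Gamma$, set $k_{j+1}=k+1$ and $\rho_{j+1}=R/\Gamma$.

**Case (ii)** Otherwise, Assumption 4.1(b) keeps $x_{k+1},\dots,x_{k+M}$ in the core of radius $R$, where $F_{j+1}$ is quadratic. For $0\le l<M$, we therefore have
$$A^{1/2}(x_{k+1+l}-z_{j+1})=P_l(A)\big(A^{1/2}(x_{k+1}-z_j)-\zeta\big),$$
where $P_l$ is a product of $l$ functions (2.1). By (4.5), these vectors have norm at least $\omega s_j$. Set $k_{j+1}=k+M$ and $\rho_{j+1}=\omega s_j$.

In both cases $\rho_{j+1}\le R$ and $U_{j+1}\subset U_j$, so the stated property is maintained.

Next we bound the radii from below. Put
$$\ell=\ln\frac\Gamma{1-2\vartheta}\le\ln\Gamma+\frac1{\ln\kappa},\qquad B=\ln\frac{\kappa^5}{c_1\omega},\qquad v_j=\ln\frac1{\rho_j}+B+2M\ell.$$
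In Case (i), $v_{j+1}=v_j+\ell\le(1+\frac1{2M})v_j\le2^{1/M}v_j$. In Case (ii), $\ln(1/\rho_{j+1})=2\ln(1/\rho_j)+B$, so $v_{j+1}\le2v_j$. Consequently,
$$\ln\frac1{\rho_j}\le v_0\,2^{k_j/M}.\tag{4.9}$$

The radii decrease at least geometrically, so $F_j$ increases uniformly to a function $f$. By the Arzelà–Ascoli theorem, $f\in\mathcal Q$. We have $f\ge F_j$, with equality outside $U_j$. By Assumption 4.1(a), the constructed sequence is the run of the rule on $f$.

Given $k$, take the first $j$ with $k_j\ge k$. Then $k_j\le k+M$ and $x_k\notin U_j$. Strong convexity gives
$$\|g_k\|^2=\|\nabla F_j(x_k)\|^2\ge2(F_j(x_k)-\min F_j)\ge\rho_j^2.$$
By (4.9), $\|g_k\|\ge\exp(-2v_02^{k/M})$.

For part (a) of Lemma 4.2, we have $r/24\le M\le r$ and $v_0\le C(T+r\ln\Gamma)$, which proves (4.7). Part (b) gives (4.8). □

We can now match Theorem 3.1.

**Theorem 4.3.** *Let $n\ge r\ge3$, $\kappa\ge16$ and $0<\varepsilon\le1/2$. Among descent rules satisfying Assumption 4.1, let $N$ be the smallest worst-case number of steps needed to reach $\|g_k\|\le\varepsilon\gamma_0$ under Assumption 3.1. Then*
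$$c\Phi\le N\le C\Phi.$$

*Proof.* Algorithm 2.1 is a descent rule that uses only data at its iterates, so Theorem 3.1 gives the upper bound.

Scale the starting point in Theorem 4.1(a) so that $\|g_0\|=\gamma_0$. If the target is reached at some $k\le r/8$, then $\theta\ge1/2$ and $2\pi^2k/\ln\kappa\ge t-\frac12\ln2\ge t/2$. Therefore
$$N\ge\min\Big\{\frac r8,\ \frac{t\ln\kappa}{4\pi^2}\Big\}.\tag{4.10}$$
From (4.7) with $\Gamma=1$, there is an absolute constant $C_1\ge1$ such that
$$N\ge\frac r{24}\log_2\frac t{C_1T}.\tag{4.11}$$
If $t/T\le4C_1^2$, then $\Phi\le C\min\{r,t\ln\kappa\}$, and (4.10) suffices. Otherwise $t/(C_1T)\ge\sqrt{2+t/T}$, and (4.11) gives $N\ge\Phi/48$. □

## 5. Concluding remarks

For descent rules satisfying Assumption 4.1, we have determined the best local complexity of the Wang–Huang direction up to absolute constants. When $r\ge\ln^2\kappa$, it takes the simple form
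$$\Theta\Big(r\ln\Big(1+\frac{\ln\kappa\,\ln(1/\varepsilon)}r\Big)\Big).$$
Each digit of accuracy first costs about $\ln\kappa$ steps, and later each doubling of the number of digits costs about $r$ steps. The ordinary direction (1.2) doubles the number of digits in one step on the same problems.

Theorems 4.2 and 4.3 do not cover randomized rules, or searches that use derivative information at rejected points below the level reached. For rules satisfying Assumption 4.1, the best R-order lies between $2^{1/\lceil r/2\rceil}$ and $2^{1/(\lceil r/2\rceil-1)}$; we have not determined its exact value.
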